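\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}

\begin{document}

\title{Sensing tensors one Gaussian filter at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bounds for convex recovery from Gaussian measurements are commonly derived from the $M^*$ bound of convex geometry. Chr\'etien and Wei combined it with a Gaussian comparison inequality to control the error of tensor nuclear norm minimization. We give a short self-contained proof of their theorem, with the constant $\sqrt{2\pi e}$ in place of $4\sqrt\pi$. It rests on an inequality for a single filter, which holds because a filter and its opposite have the same kernel. No symmetrization, contraction, comparison or concentration theorem is used. Their bound for the Romera-Paredes--Pontil penalty is also obtained in a few lines.
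\end{abstract}

\maketitle

\section{Introduction}

Multiway data in statistics and signal processing are often close to tensors of low rank \cite{KB}. One can therefore hope to reconstruct them from far fewer linear measurements than they have entries. The basic model takes the measurements to be scalar products with independent Gaussian tensors, called filters.

In this model, Chr\'etien and Wei \cite{CW} proved that nuclear norm minimization recovers an $n_1\times\cdots\times n_D$ tensor $\Xc^\sharp$ from $m$ measurements with a mean Frobenius error of at most
\begin{equation}\label{CWbound}
4\sqrt\pi\;\frac{\sqrt{n_1}+\cdots+\sqrt{n_D}}{\sqrt m}\;\|\Xc^\sharp\|_* .
\end{equation}
Their statement shows $m$ rather than $\sqrt m$ in the denominator. This is a misprint: their proof gives $\sqrt m$, and the version with $m$ is false for every estimator (Remark \ref{misprint}).

This note gives an elementary proof of \eqref{CWbound}, for all orders, sizes and numbers of measurements. Its only tools are Jensen's inequality and basic properties of the normal law. Section 2 fixes the notation. Section 3 discusses earlier proofs and establishes both recovery theorems of \cite{CW}. The two lemmas behind the main theorem are proved in Section 4.

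\section{Basic facts about tensors}

\subsection{Notations}
We work in $\Rb^{n_1\times\cdots\times n_D}$, with the entrywise scalar product $\langle\cdot,\cdot\rangle$, and write $\Gc^\perp=\{\Xc:\langle\Gc,\Xc\rangle=0\}$. A random tensor $\Gc$ is \emph{standard Gaussian} if its entries are independent $\Nc(0,1)$ variables.

\subsection{Three norms}
The Frobenius norm is $\|\Xc\|_F=\langle\Xc,\Xc\rangle^{1/2}$. The spectral and nuclear norms are
\[
\|\Xc\|=\max_{\|u_1\|_2=\cdots=\|u_D\|_2=1}\langle\Xc,u_1\otimes\cdots\otimes u_D\rangle,
\qquad
\|\Xc\|_*=\max_{\|\Yc\|\le1}\langle\Xc,\Yc\rangle ,
\]
so that $\langle\Yc,\Xc\rangle\le\|\Yc\|\,\|\Xc\|_*$. If $\Gc$ is standard Gaussian and $\Xc$ is fixed, then $\langle\Gc,\Xc\rangle$ has law $\Nc(0,\|\Xc\|_F^2)$. In particular,
\begin{equation}\label{abs}
\Eb\,|\langle\Gc,\Xc\rangle|=2c\,\|\Xc\|_F,\qquad\text{where throughout}\quad c=\frac1{\sqrt{2\pi}} .
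\end{equation}

\section{Convex recovery from Gaussian measurements}

The unknown tensor $\Xc^\sharp$ is fixed, the filters $\Gc_1,\ldots,\Gc_m$ are independent and standard Gaussian, and the observations are
\[
y_i=\langle\Gc_i,\Xc^\sharp\rangle,\qquad i=1,\ldots,m .
\]

\subsection{Previous works}
The proof of \eqref{CWbound} in \cite{CW} has two ingredients.

The first is the $M^*$ bound on the radius of a random section of a set. It is due to Milman \cite{Mi} and to Pajor and Tomczak-Jaegermann \cite{PT}, with sharp constants by Gordon \cite{Go}. It was applied to recovery in \cite{MPT}; see also \cite{Me} for non-Gaussian filters. The simplest proof we know is that of Plan and Vershynin \cite{PV}, presented in \cite[Section 5]{Ve}, and it is the one on which \cite{CW} relies. It establishes a uniform law of large numbers for $\frac1m\sum_i|\langle\Gc_i,\cdot\rangle|$. Symmetrization, which uses a second sample, brings in random signs. The contraction principle \cite[Theorem 4.12]{LT}, itself proved by induction, removes the absolute values. The signs are then absorbed into the filters.

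We do not introduce this empirical process. Lemma \ref{cut} exchanges the constraint $\langle\Gc_i,\cdot\rangle=0$ directly for the linear term $\langle\Gc_i,\cdot\rangle$, and applying it once per filter gives the $M^*$ bound. This is the simplification offered here, and we have not seen the lemma elsewhere. The device of treating one variable at a time, pairing its two signs and collecting the other terms in an arbitrary function, is borrowed from proofs of the contraction principle \cite{LT,MZ}.

The second ingredient is the estimate $\Eb\|\Gc\|\le\sum_d\sqrt{n_d}$, which \cite{CW} derives from the comparison inequality of Slepian, Sudakov and Fernique. The spectral norm can also be bounded by nets \cite{TS}, by moments \cite{DM}, or by the PAC-Bayesian method, used by Catoni and Giulini \cite{CG} for matrices and by Aden-Ali \cite{AA} for tensors. The proof of Lemma \ref{spec} is the argument of \cite{AA}, written as a change of variables and with a variance adapted to each mode. It loses a factor $\sqrt e$, which the constant in Lemma \ref{cut} lets us afford.

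\subsection{The nuclear norm estimator}

\begin{theo}\label{main}
Let $\hat\Xc$ be a solution of
\[
\min_{\Xc}\ \|\Xc\|_*\quad\text{s.t.}\quad\langle\Gc_i,\Xc\rangle=y_i,\quad i=1,\ldots,m .
\]
Then
\[
\Eb\,\|\hat\Xc-\Xc^\sharp\|_F\le\sqrt{2\pi e}\;\frac{\sqrt{n_1}+\cdots+\sqrt{n_D}}{\sqrt m}\;\|\Xc^\sharp\|_* .
\]
Since $2e<16$, this implies the bound \eqref{CWbound}.
\end{theo}

\begin{proof}
For $k=0,\ldots,m$, put
\begin{align*}
T_k&=\big\{\Hc:\ \|\Xc^\sharp+\Hc\|_*\le\|\Xc^\sharp\|_*\big\}\cap\Gc_1^\perp\cap\cdots\cap\Gc_k^\perp,\\
M_k&=\Eb\max_{\Hc\in T_k}\Big(ck\,\|\Hc\|_F+\sum_{i>k}\langle\Gc_i,\Hc\rangle\Big).
\end{align*}
Each $T_k$ is compact and contains $0$. The maxima are upper semicontinuous functions of the filters with at most linear growth, so the expectations exist.

Let $k\ge1$ and condition on all the filters except $\Gc_k$. This fixes the set $T_{k-1}$ and the function $f(\Hc)=c(k-1)\|\Hc\|_F+\sum_{i>k}\langle\Gc_i,\Hc\rangle$. Applying Lemma \ref{cut} to them and averaging gives $M_k\le M_{k-1}$.

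Now $\hat\Xc-\Xc^\sharp\in T_m$, and $\Gc=m^{-1/2}\sum_i\Gc_i$ is standard Gaussian. Hence
\[
cm\;\Eb\,\|\hat\Xc-\Xc^\sharp\|_F\le M_m\le M_0=\sqrt m\;\Eb\max_{\Hc\in T_0}\langle\Gc,\Xc^\sharp+\Hc\rangle\le\sqrt m\;\|\Xc^\sharp\|_*\,\Eb\|\Gc\| ,
\]
where the equality uses $\Eb\langle\Gc,\Xc^\sharp\rangle=0$. Lemma \ref{spec} completes the proof.
\end{proof}

\begin{rema}\label{misprint}
One cannot replace $\sqrt m$ by $m$ in \eqref{CWbound}. Take $n_1=\cdots=n_D=2m$ and $\Xc^\sharp=x\otimes e_1\otimes\cdots\otimes e_1$, with $x$ uniform on the unit sphere and independent of the filters. Then $\|\Xc^\sharp\|_*\le1$, and $y=Ax$ for an $m\times2m$ matrix $A$ determined by the filters. Let $\Pi$ be the orthogonal projection onto $\ker A$. Given the filters, $x-2\Pi x$ is also uniform, produces the same observations, and lies at distance $2\|\Pi x\|_2$ from $x$. By the triangle inequality, any estimator has mean error at least $\Eb\|\Pi x\|_2\ge\Eb\|\Pi x\|_2^2\ge1/2$. Its mean error is therefore at least $1/2$ for some fixed $x$. The bound with denominator $m$ would be at most $4D\sqrt{2\pi/m}$, which tends to $0$.
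\end{rema}

\subsection{The Romera-Paredes--Pontil estimator}
For completeness we also prove the second theorem of \cite{CW}. This subsection is independent of the rest of the note.

Let $N=\sum_dn_d$ and $P=\prod_dn_d$. We assume $N\ge2$, which only excludes the recovery of a single scalar. Let $\sigma(\Xc)\in\Rb^N$ list the singular values of the $D$ mode matricizations of $\Xc$, divided by $\sqrt D$, so that $\|\sigma(\Xc)\|_2=\|\Xc\|_F$. The penalty $\omega_\alpha^{**}$ of \cite{RP} is the convex envelope of $\|\cdot\|_0$ on the Euclidean ball of radius $\alpha>0$, and is $+\infty$ outside that ball. The bound in \cite{CW} involves the quantity
\[
B=\sqrt{\log p}\int_1^N(1+t)^D\,dt+\frac{\sqrt{\pi q}}4\Big(N+\int_1^Nt(1+t)^{D-1}\,dt\Big)-\frac{N(N+1)}2 ,
\]
written there with the integrals evaluated. The numbers $p$ and $q$ depend on a rank parameter that the statement leaves unspecified. They satisfy $p\ge3$ and $q\ge1$ whenever $B$ is defined, and we need nothing else about them.

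\begin{theo}
Let $\hat\Xc$ minimize $\omega_\alpha^{**}(\sigma(\Xc))$ subject to $\langle\Gc_i,\Xc\rangle=y_i$, $i=1,\ldots,m$. Then, for all $p\ge3$ and $q\ge1$,
\[
\Eb\,\|\hat\Xc-\Xc^\sharp\|_F\le\frac{64\,\alpha\sqrt\pi}{\sqrt m}\;B\;\omega_\alpha^{**}(\sigma(\Xc^\sharp)) .
\]
\end{theo}

\begin{proof}
Write $\rho=\omega_\alpha^{**}(\sigma(\Xc^\sharp))$. On the ball of radius $\alpha$, the convex function $\|\cdot\|_2/\alpha$ lies below $\|\cdot\|_0$, hence below $\omega_\alpha^{**}$. So $\hat\Xc$ and $\Xc^\sharp$ both have Frobenius norm at most $\alpha\rho$. If $m\ge P$, the filters almost surely span the space, and $\hat\Xc=\Xc^\sharp$. For every $m$, the error is thus almost surely at most $2\alpha\rho P/\sqrt m$.

It remains to check that $B\ge P/8$. The first integral in $B$ is at least $\int_1^N(1+t)\,dt\ge\frac{N(N+1)}2-\frac12$. Since $N/4\ge1/2$,
\[
B\ge\frac14\int_{N-1}^Nt(1+t)^{D-1}\,dt\ge\frac{(N-1)N^{D-1}}4\ge\frac{N^D}8\ge\frac P8 .\qedhere
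\]
\end{proof}

\section{Two lemmas on Gaussian tensors}

In this section $\Gc$ is a standard Gaussian tensor.

\subsection{The section by one Gaussian hyperplane}

\begin{lemm}\label{cut}
Let $T$ be a compact set of tensors containing $0$, and let $f:T\to\Rb$ be continuous. Then
\[
\Eb\max_{T\cap\Gc^\perp}\big(f+c\|\cdot\|_F\big)\le\Eb\max_T\big(f+\langle\Gc,\cdot\rangle\big).
\]
\end{lemm}

\begin{proof}
For $\Xc\in T$ and $\Yc\in T\cap\Gc^\perp$,
\[
f(\Xc)+|\langle\Gc,\Xc\rangle|+f(\Yc)\le\max_T\big(f+\langle\Gc,\cdot\rangle\big)+\max_T\big(f-\langle\Gc,\cdot\rangle\big),
\]
as one sees by using $\Xc$ in the maximum with the favourable sign and $\Yc$ in the other. The two maxima have the same law. Maximize over $\Yc$, take expectations using \eqref{abs}, and then maximize over $\Xc$:
\[
\max_T\big(f+2c\|\cdot\|_F\big)+\Eb\max_{T\cap\Gc^\perp}f\le2\,\Eb\max_T\big(f+\langle\Gc,\cdot\rangle\big).
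\]
The two functions on the left add up to $2(f+c\|\cdot\|_F)$, so the left side is at least $2\,\Eb\max_{T\cap\Gc^\perp}(f+c\|\cdot\|_F)$.
\end{proof}

\subsection{The expected spectral norm}

\begin{lemm}\label{spec}
With $s=\sqrt{n_1}+\cdots+\sqrt{n_D}$, we have $\Eb\|\Gc\|\le\sqrt e\,s$.
\end{lemm}

\begin{proof}
Put $\lambda=s/\sqrt e$ and $\beta_d=s\sqrt{n_d}$. Let $z=(z_1,\ldots,z_D)$, where the vectors $z_d\sim\Nc(0,\beta_d^{-1}I_{n_d})$ are independent of each other and of $\Gc$, and let
\[
F(z)=\lambda\langle\Gc,z_1\otimes\cdots\otimes z_D\rangle-\frac{\lambda^2}2\prod_d\|z_d\|_2^2 .
\]
For fixed $z$, the scalar product is a centered normal variable of variance $\prod_d\|z_d\|_2^2$, so $\Eb_\Gc\,e^{F(z)}=1$.

Now fix $\Gc$, and choose unit vectors $u=(u_1,\ldots,u_D)$ with $\langle\Gc,u_1\otimes\cdots\otimes u_D\rangle=\|\Gc\|$. Translating the variable of integration by $u$ and applying Jensen's inequality, we get
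\begin{align*}
\log\Eb_z\,e^{F(z)}
&=\log\Eb_z\exp\Big(F(u+z)-\sum_d\beta_d\big(\langle u_d,z_d\rangle+\tfrac12\big)\Big)\\
&\ge\lambda\|\Gc\|-\frac{\lambda^2}2\prod_d\Big(1+\frac{n_d}{\beta_d}\Big)-\frac12\sum_d\beta_d
\ \ge\ \lambda\|\Gc\|-s^2 .
\end{align*}
The mean of the exponent was computed using that the $z_d$ are independent and centered. In the last step, $\sum_d\beta_d=s^2$, and the product is at most $e$ because $\sum_dn_d/\beta_d=1$. Averaging over $\Gc$ and using Jensen's inequality again gives
\[
\lambda\,\Eb\|\Gc\|-s^2\le\log\Eb_z\Eb_\Gc\,e^{F(z)}=0 .\qedhere
\]
\end{proof}

\end{document}
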